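# Can Quantum Differential Privacy Compose Under Every Joint Implementation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Composition theorems for differential privacy assume that mechanisms are run independently. Alabi and Nuradha studied a model without this assumption, in which only the marginal channels are prescribed. They gave perfectly private marginals with a joint implementation that reveals the data. We ask the converse question: can mechanisms be designed so that *every* joint implementation is private?

With classical inputs, this is impossible outside degenerate cases. With an auxiliary quantum input, it is always possible. Every multi-output channel has a post-processing, called a *seal*, that is the only joint implementation of its own marginals. Sealing disturbs the outputs arbitrarily little. It loses no privacy, even if the adversary supplies the auxiliary input and stays entangled with it. Composition theorems for independent mechanisms therefore hold for all joint implementations of the sealed mechanisms.

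For $m$ classical output bits we give an explicit seal that adds $O(\log m)$ bits to each output, and a longer one that tolerates errors of order $1/m$ in the marginals. We also treat local privacy, where the auxiliary input must be protected too. There a quantum output is necessary. Keeping it within a factor $e^{\pm\eta}$ of white noise takes $\Theta(m+\log(1/\eta))$ qubits.

## 1 Introduction

Differential privacy bounds how much the output of an algorithm can depend on one record [DMNS06]. Quantum differential privacy (QDP) imposes the same bound on every measurement of a released quantum state [ZY17, HRF23]. In both settings, large systems are analyzed by certifying each mechanism and then applying a composition theorem.

The second step needs an assumption that the first step does not check. A device that releases a uniform bit $r$ on one output and $r\oplus x$ on another passes every test of a single output, and it reveals $x$. Composition theorems exclude this device by requiring fresh randomness for each mechanism.

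Alabi and Nuradha [AN26] made the distinction explicit for quantum channels. In their *general joint composition* model, an implementation is any channel with the prescribed marginals. Using Bell states, they showed that the privacy parameters of the marginals imply nothing about such a channel. Their positive results, and the later ones that we know of, concern tensor products.

A marginal channel contains more information than its privacy parameters. A designer who distrusts the implementer may therefore try to choose the marginals so that no leaking implementation exists. This work determines when that is possible.

A classical implementer can read the whole input and then couple the outputs as it likes. An implementer with a quantum input cannot, because what it releases on one output limits what it can release on the others. We use this limit to force a chosen joint channel, for example the independent one. Table 1 summarizes the answers.

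| Input | What is protected | Can all joint implementations be private? |
|---|---|---|
| Classical | The data | No (Theorem 4.1) |
| Quantum | The data, from an adversary entangled with the auxiliary input | Yes, at no privacy cost (Theorems 5.3 and 6.1) |
| Quantum | The whole input | Yes (Theorem 7.2), but not with only classical outputs (Proposition 4.2) |
| Quantum | The whole input, from an adversary entangled with it | No (Proposition 4.2) |

*Table 1. The negative entries refer to pure privacy with at least two nontrivial mechanisms.*

### 1.1 Contributions

- **Impossibility on classical inputs.** Any two sufficiently noisy private mechanisms with a classical input have a non-private joint implementation. Extra outputs and extra classical inputs do not help. See Section 4.

- **A seal for every channel.** Theorem 5.3 makes an arbitrary joint channel the unique implementation of its marginals. It preserves every $(\varepsilon,\delta)$ guarantee and uses a post-processing that does not depend on the channel.

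- **An explicit checksum.** For classical outputs, Theorem 6.1 leaves the answers unchanged. Each answer selects a basis for measuring one auxiliary system, and the sum of the outcomes is released as well.

- **Tolerance to errors.** Theorem 6.2 handles approximate marginals with a loss linear in the output length. Proposition 6.3 shows that seals of this type need one long output to achieve this.

- **Composition in the local model.** Theorem 7.2 protects the auxiliary input as well as the data. Proposition 7.4 shows that the dimension of its seal has the optimal dependence on $\eta$, and that its number of qubits is optimal up to a constant factor.

## 2 Preliminaries and Definitions

### 2.1 Notation and Conventions

Hilbert spaces are finite-dimensional. We write $\mathsf L(\mathcal H)$ for the operators on $\mathcal H$ and $\tau_{\mathcal H}$ for the maximally mixed state. The norm $\|\cdot\|$ is the operator norm, and $d_\diamond$ is half the diamond-norm distance. The shift and clock operators on $\mathbb C^q$ are $X$ and $Z$. We write
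$$\rho\approx_\eta\sigma\quad\text{when}\quad e^{-\eta}\sigma\preceq\rho\preceq e^{\eta}\sigma .$$
The Choi operator of a channel $N$ is $J_N=\sum_{x,x'}|x\rangle\langle x'|\otimes N(|x\rangle\langle x'|)$. Identity factors are often omitted. Appendix A states the four standard facts that we use.

An output register may be declared *classical*. Every channel into it is then required to end by dephasing it. A channel whose outputs are all classical is identified with its POVM. A channel has *classical input* if it begins by measuring its input in a fixed basis.

### 2.2 Joint Implementations and Seals

Throughout, $m\ge2$ and $\mathcal K=\mathcal K_1\otimes\cdots\otimes\mathcal K_m$.

**Definition 2.1 (Joint implementation [AN26]).** A *joint implementation* of channels $A_i:\mathcal H\to\mathcal K_i$ is a channel $T:\mathcal H\to\mathcal K$ whose marginal on $\mathcal K_i$ is $A_i$ for every $i$.

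**Definition 2.2 (Rigidity).** A multi-output channel is *rigid* if it is the only joint implementation of its marginals.

We start from an intended channel $N:\mathcal H\to\mathcal K$ and build a channel $\tilde N$ with an auxiliary input $R$. Its $i$th output contains $\mathcal K_i$ and possibly a short tag. It has one further output $S$, the *seal output*. We call $\tilde N$ a *seal* of $N$ if it is rigid. It is a *post-processing seal* if, in addition, $\tilde N=P\circ(N\otimes\mathrm{id}_R)$ for some channel $P$.

Merging two outputs preserves rigidity. One can therefore attach $S$ to the first output and keep the number of outputs at $m$.

### 2.3 Privacy and Neighboring Inputs

Fix a symmetric neighboring relation. A channel $N$ is *$(\varepsilon,\delta)$-QDP* if
$$\mathrm{Tr}[MN(\rho)]\le e^\varepsilon\,\mathrm{Tr}[MN(\sigma)]+\delta$$
for all $\rho\sim\sigma$ and $0\preceq M\preceq I$. Privacy is *pure* when $\delta=0$. We use three relations.

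- **Data neighbors** are pairs $\rho\otimes\xi$ and $\sigma\otimes\xi$ with $\rho\sim\sigma$ on $\mathcal H$. Here $\xi$ is any state of $R$ and a reference system, and the adversary may measure the reference together with the outputs.
- **Local privacy (QLDP)** makes all pairs of input states neighbors, with no reference system.
- **Entanglement-assisted privacy (EA-QDP)** [LGY26] compares all pairs of states of the input and a reference that agree on the reference.

None of these trusts the auxiliary input as a source of secret randomness.

**Lemma 2.3.** *If $N$ is $(\varepsilon,\delta)$-QDP, then $P\circ(N\otimes\mathrm{id}_R)$ is $(\varepsilon,\delta)$-QDP for data neighbors.*

*Proof.* For fixed $\xi$, the adversary's state is the image of $N(\rho)$ under the channel $Y\mapsto(P\otimes\mathrm{id})(Y\otimes\xi)$. ∎

### 2.4 Roadmap

Section 3 reviews earlier work, and Section 4 proves the negative results. Section 5 seals arbitrary channels. Section 6 gives explicit seals for classical outputs, and Section 7 treats local privacy.

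## 3 Related Work

**Classical composition.** Advanced and optimal composition [DRV10, KOV17] assume fresh randomness. Dependence among mechanisms is studied as a source of privacy loss in [Z+24]. Cryptographic protocols can certify that noise was sampled honestly [BC23]. They check an interactive transcript, whereas we constrain only single-output marginals.

**Quantum composition.** The model and the no-go example that motivate us are from [AN26]. Nuradha et al. [NBH+26] have since recovered the classical basic composition bound against collective measurements. Bhalerao, Nuradha and Leditzky [BNL26], and Guan and Qin [GQ26], allow entangled inputs. All three works assume a tensor-product implementation.

**Uniqueness from marginals.** Haapasalo, Heinosaari and Pellonpää [HHP14] proved that a joint map is unique if one marginal is an extreme point, and noted that this condition is not necessary. Guerini and Terra Cunha [GT18] characterized uniqueness of joint measurements through marginal-preserving perturbations. We use their method in Propositions 4.2 and 7.4. The extremality criterion does not cover our setting: when Theorem 6.1 is applied to randomized response, every marginal is a proper mixture.

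**Sources of the techniques.** Section 5 draws on the determination of generic pure states by their marginals [LW02] and on the intersection of supports used for parent Hamiltonians [FNW92]. Section 6 uses conjugate coding [Wie83, BB84] and mutually unbiased bases [WF89]. Lemma 7.1 is a form of quantum data hiding [DLT02], proved by the random-unitary method of [HLSW04].

**Our contribution in context.** The uniqueness results above test a given family of marginals. We prescribe the joint channel and construct private marginals that force it. To our knowledge, these are the first positive composition theorems in the general joint model.

## 4 When Marginals Cannot Enforce Composition

### 4.1 Failure on Classical Inputs

For a channel with classical input, write $A(x)=A(|x\rangle\langle x|)$.

**Theorem 4.1 (No-go for classical inputs).** *Let $A_1,\dots,A_m$ have classical input in a common basis, and let $x\sim x'$ be distinct basis states. Suppose that $A_1,A_2$ are $(\varepsilon,\delta)$-QDP and that*
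$$p:=\min_{i=1,2}\bigl(1-\|A_i(x)\|\bigr)>4\delta .$$
*Then some joint implementation with separable outputs fails to be $(\varepsilon',\delta')$-QDP for all $\varepsilon'<\infty$ and $\delta'<e^{-2\varepsilon}(p/4-\delta)^2$.*

*Proof.* For $i=1,2$, choose a projector $\Pi_i$ onto a span of eigenvectors of $A_i(x)$ with weight in $[p/4,1/2]$. If the largest eigenvalue is at least $1/2$, take all the other eigenvectors. Otherwise add eigenvectors in decreasing order of eigenvalue until the weight first reaches $1/4$.

On input $x$, prepare each $A_i(x)$ by sampling an eigenvector. Couple the first two samples so that they never both lie in the chosen spans. This is possible because the two weights sum to at most one. On every other input, prepare the outputs independently.

The event $\Pi_1\otimes\Pi_2$ has probability zero on $x$. By the privacy of $A_1$ and $A_2$, it has probability at least $e^{-2\varepsilon}(p/4-\delta)^2$ on $x'$. ∎

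Under pure privacy, if $A_i(x)$ is a pure state then $A_i(x')=A_i(x)$. The theorem thus applies whenever two of the mechanisms behave differently on $x$ and $x'$. A classical auxiliary input is simply part of $x$, and the remaining outputs play no role in the proof.

### 4.2 A Limit That Persists for Quantum Inputs

**Proposition 4.2.** *Let $\dim\mathcal H\ge2$. Suppose that $A_1,\dots,A_m$ have a joint implementation and that $A_1(\tau)$ and $A_2(\tau)$ have rank at least two. Then some joint implementation is not $(\varepsilon,0)$-EA-QDP for any finite $\varepsilon$. If all outputs are classical, some joint implementation is not $(\varepsilon,0)$-QLDP for any finite $\varepsilon$.*

*Proof.* In both cases, privacy of $T$ implies
$$J_T\succeq e^{-\varepsilon}\,I\otimes T(\sigma)\qquad\text{for every state }\sigma. \tag{1}$$
For EA-QDP, compare the maximally entangled state with $\tau\otimes\sigma$. For a POVM $(T_y)$, local privacy gives $T_y\succeq e^{-\varepsilon}\mathrm{Tr}[T_y\sigma]\,I$.

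Suppose that all joint implementations are private, and fix one, $T$. Shrink each $\mathcal K_i$ to the support of $A_i(\tau)$. By (1), the operator
$$J_0=J_T+e^{-\varepsilon}I\otimes\Bigl(\bigotimes_iA_i(\tau)-T(\tau)\Bigr)$$
is positive definite, and it has the prescribed marginals.

Choose nonzero, traceless, real diagonal operators $Y_1,Y_2$ on $\mathcal K_1,\mathcal K_2$. Then
$$J_t=J_0+t\,|0\rangle\langle0|\otimes Y_1\otimes Y_2\otimes I$$
also has these marginals. At the largest $t$ with $J_t\succeq0$, it is the singular Choi operator of a joint implementation. The output of that implementation on $|1\rangle$ is still positive definite. This contradicts (1). ∎

## 5 Composition Under Every Joint Implementation

All registers in this section are quantum, as in [AN26].

### 5.1 Setup

We first describe the post-processing of a single output $\mathcal K_i$, of dimension $k$. Put
$$R_i=\mathbb C^{3k},\qquad \mathcal K_i'=\mathcal K_i\otimes\mathbb C^2,\qquad S_i=\mathbb C^{2k}.$$
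A linear map $V:\mathcal K_i\otimes R_i\to\mathcal K_i'\otimes S_i$ is described by the $k$ vectors
$$v_j=\sum_r|r\rangle\otimes V|j,r\rangle\in R_i\otimes\mathcal K_i'\otimes S_i .$$

**Definition 5.1.** The map $V$ is *binding* if the only solutions $B_j\in\mathsf L(S_i)$, $C_j\in\mathsf L(\mathcal K_i')$ of
$$\sum_jB_jv_j=\sum_jC_jv_j \tag{2}$$
are $B_j=c_jI$, $C_j=c_jI$ with $c_j\in\mathbb C$.

**Lemma 5.2.** *Binding isometries are dense among all isometries $\mathcal K_i\otimes R_i\to\mathcal K_i'\otimes S_i$.*

*Proof.* We first exhibit a binding linear map. Identify $R_i$ with $\mathbb C^k\otimes\mathbb C^3$, and identify $\mathcal K_i'\otimes S_i$ with the $2k\times2k$ matrices. Let
$$v_j=|j,0\rangle\otimes I+|j,1\rangle\otimes X+|j,2\rangle\otimes Z .$$
Equation (2) becomes $WB_j^{T}=C_jW$ for all $j$ and all $W\in\{I,X,Z\}$. Hence $C_j=B_j^T$ commutes with $X$ and $Z$, and so is scalar.

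The coefficients of the linear system (2) are complex-linear in $V$. Its solution space always contains the $k$-dimensional space of scalar solutions. Thus $V$ is binding exactly when the system has rank $8k^3-k$. Choose a minor $f(V)$ of that order that is nonzero at the example. Then $f$ is a nonzero holomorphic polynomial, and $f(V)\ne0$ implies that $V$ is binding.

Suppose that $f$ vanishes on all isometries near an isometry $V_0$. The entire function $H\mapsto f(e^HV_0)$ then vanishes for all small skew-Hermitian $H$, and hence for all $H$. Every injective map has the form $e^HV_0$, and injective maps are dense. So $f=0$, a contradiction. ∎

### 5.2 A Composition Theorem

**Theorem 5.3 (Every channel can be sealed).** *Fix $\mathcal K_1,\dots,\mathcal K_m$ and $\eta>0$, and put $R=\bigotimes_iR_i$ and $S=\bigotimes_iS_i$. There is a channel*
$$P:\mathcal K\otimes R\to\mathcal K_1'\otimes\cdots\otimes\mathcal K_m'\otimes S$$
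*such that, for every $\mathcal H$ and every channel $N:\mathcal H\to\mathcal K$, the channel $\tilde N=P\circ(N\otimes\mathrm{id}_R)$ has the following properties.*

1. *It is the only joint implementation of its $m+1$ marginals.*
2. *If $N$ is $(\varepsilon,\delta)$-QDP, then $\tilde N$ is $(\varepsilon,\delta)$-QDP for data neighbors.*
3. *It satisfies $d_\diamond(\tilde N,N\otimes P_0)\le\eta$, where $P_0$ is a fixed channel from $R$ to $S$ and the $m$ tag qubits.*

*Proof.* Fix isometries $V_i':R_i\to\mathbb C^2\otimes S_i$. By Lemma 5.2, choose binding isometries $V_i$ with $\|V_i-I_{\mathcal K_i}\otimes V_i'\|\le\eta/m$. Let $P$ and $P_0$ be conjugation by $\bigotimes_iV_i$ and by $\bigotimes_iV_i'$. Property 3 follows from the triangle inequality, and property 2 is Lemma 2.3.

For property 1, let $\Gamma_i$ be the map $|j\rangle\mapsto v_j$ associated with $V_i$, and put $\Gamma=I_{\mathcal H}\otimes\bigotimes_i\Gamma_i$. Then $J_{\tilde N}=\Gamma J_N\Gamma^*$. Let $T$ be a channel with the same marginals as $\tilde N$.

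**Step 1: The marginals confine the support.** Fix $i$, and consider the following subspaces of $R_i\otimes\mathcal K_i'\otimes S_i$:
$$\mathcal B=\Bigl\{\sum_jB_jv_j:B_j\in\mathsf L(S_i)\Bigr\},\qquad\mathcal C=\Bigl\{\sum_jC_jv_j:C_j\in\mathsf L(\mathcal K_i')\Bigr\}.$$
The space $\mathcal B$ is invariant under $\mathsf L(S_i)$, so its projector $\Pi$ acts as the identity on $S_i$. Therefore $\mathrm{Tr}[(I-\Pi)J_T]$ depends only on the $i$th marginal of $T$. It vanishes for $\tilde N$, so it vanishes for $T$. Since $J_T\succeq0$, the support of $J_T$ lies in $\mathcal B$ tensored with the remaining registers.

The marginal on $S$ gives the same conclusion for $\mathcal C$. As $V_i$ is binding, $\mathcal B\cap\mathcal C$ is the range of $\Gamma_i$. Intersecting over $i$ shows that $J_T=\Gamma Y\Gamma^*$ for some $Y\in\mathsf L(\mathcal H\otimes\mathcal K)$.

**Step 2: The seal output determines the rest.** For fixed $i$, let $w_{jl}=\langle l|_{\mathcal K_i'}\,v_j\in R_i\otimes S_i$. A relation $\sum c_{jl}w_{jl}=0$ gives a solution of (2) with $B_j=0$ and $C_j=\sum_lc_{jl}|0\rangle\langle l|$. So the vectors $w_{jl}$ are linearly independent. It follows that the linear map
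$$\Phi_i:\ |j\rangle\langle j'|\longmapsto\mathrm{Tr}_{\mathcal K_i'}|v_j\rangle\langle v_{j'}|=\sum_l|w_{jl}\rangle\langle w_{j'l}|$$
is injective.

Equality of the marginals on $S$ says that $\mathrm{id}\otimes\bigotimes_i\Phi_i$ takes the same value at $Y$ and at $J_N$. Tensor products of injective maps are injective. Hence $Y=J_N$ and $T=\tilde N$. ∎

Every privacy theorem for tensor products now transfers to the general joint model. Here is one instance.

**Corollary 5.4 (Advanced composition for all joint implementations).** *Let $A_i$ be $(\varepsilon_i,0)$-QDP with $\varepsilon_i\le1$. Seal $N=\bigotimes_iA_i$, with neighbors $\bigotimes_i\rho_i\sim\bigotimes_i\sigma_i$ whenever $\rho_i\sim\sigma_i$ for all $i$. For $\delta\in(0,1)$, every joint implementation of the sealed marginals is $(\varepsilon',\delta)$-QDP for data neighbors, where*
$$\varepsilon'=\tfrac12\sum_i\varepsilon_i^2+\sqrt{2\ln(1/\delta)\sum_i\varepsilon_i^2}.$$

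*Proof.* By [AN26, Theorem 7.1], $N$ is $(\varepsilon',\delta)$-QDP. Apply Theorem 5.3. ∎

**Remark 5.5.** Some disturbance is unavoidable for quantum outputs. Suppose that $N$ always prepares a fixed Bell state and that $\tilde N$ delivers it exactly. That state is then uncorrelated with all other registers, so replacing it by another Bell state changes no marginal.

## 6 Explicit Seals for Classical Outputs

In this section all output registers are classical, and $N$ is a POVM $(N_y)$ with outcomes $y=(y_1,\dots,y_m)$. This includes classical mechanisms run independently on a common database, for which
$$N_y=\sum_x\prod_iA_i(y_i\mid x)\,|x\rangle\langle x| .$$

### 6.1 A Checksum Seal

Let $q>m$ be a prime at least as large as each output alphabet, and regard each $y_i$ as an element of $\mathbb Z_q$. By Bertrand's postulate, $q$ can be taken at most twice the maximum of $m$ and the alphabet sizes.

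Put $\omega=e^{2\pi\mathrm i/q}$. For $u,s\in\mathbb Z_q$, define
$$U_u=XZ^u,\qquad P_{u,s}=\frac1q\sum_{b\in\mathbb Z_q}\omega^{-bs}U_u^b .$$
Since $q$ is odd, $U_u^q=I$, and the $P_{u,s}$ are the rank-one eigenprojectors of $U_u$. The operator $U_u^a$ is proportional to $X^aZ^{au}$. Orthogonality of the operators $X^aZ^b$ therefore gives
$$\mathrm{Tr}[P_{u',s}U_u^a]=\omega^{as}\,\mathbf 1[u=u']\qquad(a\ne0). \tag{3}$$

The sealed channel has auxiliary input $R=(\mathbb C^q)^{\otimes m}$ and works as follows.

1. Run $N$ to obtain $y$.
2. Measure the $i$th auxiliary system with $(P_{y_i,s})_s$, obtaining $s_i$.
3. Release $(y_i,s_i)$ on output $i$, and release $|s|:=\sum_is_i\bmod q$ on the seal output.

**Theorem 6.1 (Checksum seal).** *For every POVM $N$, this channel is rigid. It releases $y$ with exactly its original distribution, and it inherits every $(\varepsilon,\delta)$ guarantee of $N$ for data neighbors.*

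*Proof.* By Lemma 2.3, only rigidity needs proof. Write $P_{y,s}=\bigotimes_iP_{y_i,s_i}$. The sealed POVM has effects $\mathbf 1[c=|s|]\,N_y\otimes P_{y,s}$. Let $(T_{y,s,c})$ be a POVM with the same marginals.

**Step 1: The form of the effects.** The $i$th marginal shows that $T_{y,s,c}$ is dominated by the projector $P_{y_i,s_i}$ on the $i$th auxiliary system. These projectors have rank one, so
$$T_{y,s,c}=w(y,s,c)\otimes P_{y,s}$$
for some $w(y,s,c)\succeq0$ on $\mathcal H$. Tracing the completeness relation over $R$ gives
$$\sum_{y,s,c}w(y,s,c)=q^mI . \tag{4}$$

Now fix $y$, $c$ and a vector $a\in\mathbb Z_q^m$ with no zero entry. Multiply the effect of the seal value $c$ by $\bigotimes_iU_{y_i}^{a_i}$ and trace over $R$. By (3), equality of the seal marginals gives
$$\sum_s\omega^{a\cdot s}\,w(y,s,c)=N_y\sum_{s:\,|s|=c}\omega^{a\cdot s}. \tag{5}$$

**Step 2: The checksum is correct.** Take $a=(1,\dots,1)$ in (5), multiply by $\omega^{-c}$, and sum over $y$ and $c$. The right side becomes $q^mI$. Subtracting from (4) and taking Hermitian parts gives
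$$\sum_{y,s,c}\bigl(1-\mathrm{Re}\,\omega^{|s|-c}\bigr)\,w(y,s,c)=0 .$$
Every term is positive semidefinite. Hence $w(y,s,c)=0$ unless $c=|s|$.

**Step 3: All Fourier coefficients are fixed.** Let $b\in\mathbb Z_q^m$ be arbitrary. Since $q>m$, some $t\in\mathbb Z_q$ differs from every $b_i$. Take $a_i=b_i-t$ in (5), multiply by $\omega^{tc}$, and sum over $c$. By Step 2,
$$\sum_s\omega^{b\cdot s}\,w(y,s,|s|)=N_y\sum_s\omega^{b\cdot s}.$$
Fourier inversion gives $w(y,s,|s|)=N_y$. ∎

For example, two randomized-response bits are sealed by two auxiliary qutrits and three extra output trits. Every implementation of the resulting marginals samples the two bits independently given the data.

### 6.2 Approximate Marginals

Suppose that the outputs of $N$ consist of $n$ bits in total, and use $n$ auxiliary qubits. Measure the $l$th qubit in the $Z$ basis if the $l$th bit is $0$, and in the $X$ basis otherwise. Let $z_l$ be the pair consisting of that bit and the measurement outcome. Each output releases the pairs $z_l$ for its own bits, and the seal output releases a second copy of all of them. Call this channel $\tilde N$.

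**Theorem 6.2 (Robust seal).** *Suppose that every marginal of $T$ is within $\zeta$ of the corresponding marginal of $\tilde N$ in $d_\diamond$. Then*
$$d_\diamond(T,\tilde N)\le29n\zeta .$$
*In particular, if $N$ is $(\varepsilon,\delta)$-QDP, then $T$ is $\bigl(\varepsilon,\ \delta+29(1+e^\varepsilon)n\zeta\bigr)$-QDP for data neighbors.*

*Proof.* Fix $l$, and let $z,z'$ be the two values of $z_l$ that $T$ releases. Write $P_z$ for the qubit projector labeled by $z$.

Feed half of a maximally entangled pair into qubit $l$, and any state $\xi$ into the other inputs. Let $\nu_{z,z'}$ be the unnormalized state of the retained qubit on outcome $(z,z')$. Under either ideal marginal, the retained qubit lies in the state named by the output, because the projectors are real. Therefore
$$\sum_{z,z'}\mathrm{Tr}\bigl[\nu_{z,z'}(2I-P_z-P_{z'})\bigr]\le2\zeta .$$
All terms are nonnegative, and $P_z+P_{z'}\preceq(1+2^{-1/2})I$ when $z\ne z'$. So $\Pr[z\ne z']\le7\zeta$ on the input $\tau_{\mathbb C^2}\otimes\xi$.

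Averaging over the four Pauli operators on qubit $l$ shows that every input state $\xi'$ satisfies $\xi'\preceq4\,\tau_{\mathbb C^2}\otimes\mathrm{Tr}_l\,\xi'$. A union bound over $l$ shows that, on every input, the two copies disagree with probability at most $28n\zeta$.

Overwriting the $m$ ordinary outputs with the seal's copy thus moves $T$ by at most $28n\zeta$ in $d_\diamond$. The resulting channel is within $\zeta$ of $\tilde N$, by the hypothesis on the seal marginal. ∎

For seals of this type, the long output cannot be avoided.

**Proposition 6.3.** *Let $N$ have classical input and outputs, and let $x\sim x'$ be distinct inputs with $N(y\mid x),N(y\mid x')\le2^{-\kappa}$ for all $y$. Let $\tilde N$ be a post-processing seal whose outputs are classical and together determine $y$. Let $L$ be the sum of its output alphabet sizes, and suppose that*
$$\zeta:=3L\sqrt{2^{-\kappa}\ln(2\dim R)}<1 .$$
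*Then some channel has all marginals within $\zeta$ of those of $\tilde N$ in $d_\diamond$ and distinguishes $x$ from $x'$ with certainty.*

*Proof.* Let $c$ range over the $L$ pairs of an output and a value. Let $M_{c\mid y}$ be the corresponding effect on $R$ given $y$. For independent uniform signs $\sigma_y$, put
$$\Delta_c^x=\sum_y\sigma_yN(y\mid x)M_{c\mid y}.$$
Fact A.4 gives $\mathbb E\|\Delta_c^x\|\le\sqrt{2\cdot2^{-\kappa}\ln(2\dim R)}$, and likewise for $x'$. Fix signs with $\sum_c(\|\Delta_c^x\|+\|\Delta_c^{x'}\|)\le\zeta$.

Replace $N(y\mid x)$ by $(1+\sigma_y)N(y\mid x)$, and replace $N(y\mid x')$ by $(1-\sigma_y)N(y\mid x')$. This changes each sealed marginal by at most $\zeta$ in diamond norm, and each total mass by at most $\zeta$. Renormalizing costs at most another $\zeta$ in diamond norm. The two new distributions of $y$ have disjoint supports. ∎

For $m$ independent randomized responses with $\varepsilon\le1$, we have $\kappa=\Omega(m)$. The checksum seal therefore needs exponentially accurate marginals. With polynomially many auxiliary qubits, inverse-polynomial tolerance requires an output of $\Omega(m)$ bits, as in Theorem 6.2.

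## 7 Composition in the Local Model

The seals above may reveal the auxiliary input. We now protect all pairs of inputs. By Proposition 4.2, the construction must use a quantum output, and it must rely on the adversary having no reference system.

### 7.1 A Hiding Isometry

We need a channel that outputs nearly white noise on every input, yet gives its environment no information about a register $G$ when its other input is maximally mixed. Below, $C$ and $c$ denote positive absolute constants, and $d_S=\dim S$.

**Lemma 7.1.** *Let $\dim G=g\ge2$ and $0<\beta\le1$. There is an isometry $V:G\otimes R_0\to S\otimes E$ with $g^2\dim R_0=d_S\le Cg^6/\beta^2$ such that*
$$\bigl\|d_S\,\mathrm{Tr}_E[VYV^*]-\mathrm{Tr}[Y]\,I\bigr\|\le\beta\|Y\|_1\qquad\text{for }Y\in\mathsf L(G\otimes R_0), \tag{6}$$
$$\mathrm{Tr}_S\bigl[V(Y\otimes\tau_{R_0})V^*\bigr]=\mathrm{Tr}[Y]\,\tau_E\qquad\text{for }Y\in\mathsf L(G). \tag{7}$$

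*Proof.* Let $W_a=X^{a_1}Z^{a_2}$, for $a\in\mathbb Z_g^2$, be the Weyl operators on $G$. Put $t=\beta/g^2$.

**Step 1: Hide $G$ from product vectors.** Let $S_0=R_0=\mathbb C^r$, where $g$ divides $r$. Let $U:G\otimes E_0\to S_0\otimes R_0$ be a Haar-random unitary, and put $O_a=U(W_a\otimes I)U^*$. We claim that, for some $r\le C/t^2$ and some $U$,
$$|\langle\phi\otimes\psi|O_a|\phi'\otimes\psi'\rangle|\le t\quad\text{for all }a\ne0\text{ and all unit }\phi,\psi,\phi',\psi'. \tag{8}$$

For fixed vectors, this matrix element has mean zero and is $2$-Lipschitz in $U$. By Fact A.3, its modulus exceeds $t/2$ with probability at most $4e^{-cr^2t^2}$. The unit sphere of $\mathbb C^r$ has a $1/8$-net with at most $17^{2r}$ points. The supremum in (8) is at most twice the maximum over quadruples from this net.

So (8) fails with probability at most $4g^2\,17^{8r}e^{-cr^2t^2}$. This is less than one once $r$ exceeds a large enough constant times $t^{-2}$.

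**Step 2: Exchange $R_0$ with the environment.** Put $S=\mathbb C^{g^2}\otimes S_0$ and $E=\mathbb C^{g^2}\otimes E_0$. The operator
$$Q=\sum_{b\in\mathbb Z_g^2}|b\rangle\langle b|\otimes U(W_b\otimes I)$$
is a unitary from $G\otimes E$ to $S\otimes R_0$. Define $V$ on basis vectors by
$$\langle s,e|V|\gamma,x\rangle=\sqrt{g/d_S}\;\langle s,x|Q|\gamma,e\rangle .$$
The identity $Q^*Q=I$ gives (7). Expanding in coordinates also gives
$$d_S\,\mathrm{Tr}_E\bigl[V(W_a\otimes Y')V^*\bigr]=g\,\mathrm{Tr}_{R_0}\bigl[Q(W_a\otimes I)Q^*\,(I\otimes Y'^T)\bigr].$$

By the Weyl commutation relations, $Q(W_a\otimes I)Q^*=D_a\otimes O_a$. Here $D_a$ is a diagonal unitary, $D_0=I$, and $\mathrm{Tr}\,D_a=0$ for $a\ne0$. Write $Y=g^{-1}\sum_aW_a\otimes Y_a$ with $Y_a=\mathrm{Tr}_G[W_a^*Y]$, so that $\|Y_a\|_1\le\|Y\|_1$. Then
$$d_S\,\mathrm{Tr}_E[VYV^*]=\mathrm{Tr}[Y]\,I+\sum_{a\ne0}D_a\otimes\mathrm{Tr}_{R_0}\bigl[O_a(I\otimes Y_a^T)\bigr].$$

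The sum is traceless, so $V$ is an isometry. By (8) and the singular value decomposition of $Y_a^T$, each summand has norm at most $t\|Y\|_1$. This proves (6). ∎

### 7.2 A White-Noise Seal

**Theorem 7.2.** *Let $N:\mathcal H\to\mathcal K$ satisfy $N(\rho)\succ0$ for every state $\rho$. Each output may be classical or quantum. Let $d=\dim\mathcal K$ and $0<\eta\le1$. There is a rigid channel $\tilde N:\mathcal H\otimes R\to\mathcal K_1\otimes\cdots\otimes\mathcal K_m\otimes S$, with $S$ quantum and $\dim R\le d_S\le Cd^{14}/\eta^2$, such that*
$$\tilde N(\xi)\approx_\eta N(\mathrm{Tr}_R\,\xi)\otimes\tau_S\qquad\text{for every state }\xi\text{ on }\mathcal H\otimes R. \tag{9}$$

The dimension bound does not depend on $\mathcal H$. Any channel meets the positivity hypothesis after an arbitrarily small amount of depolarizing noise, which does not weaken its privacy.

*Proof.* By compactness, there is $\lambda>0$ with $N(\rho)\succeq\lambda I$ for all $\rho$. Put $\theta=\lambda\eta/4$.

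**Step 1: Construction.** The channel $N$ has a Stinespring dilation with an environment $\mathcal E$ of dimension $d\dim\mathcal H$. With $F=\mathbb C^{d^2}$, extend it to a unitary $U_N:\mathcal H\otimes F\to\mathcal K\otimes\mathcal E$ such that
$$N(\rho)=\mathrm{Tr}_{\mathcal E}\bigl[U_N(\rho\otimes|0\rangle\langle0|)U_N^*\bigr].$$
Consider the imperfect reset channel
$$B(\mu)=(1-\theta)\,\mathrm{Tr}[\mu]\,|0\rangle\langle0|+\theta\mu$$
on $F$. It is invertible as a linear map, and it has a dilation $V_B:F\to F\otimes G$ with $g=d^2+1$. Take $V$ from Lemma 7.1 with $\beta=\eta/(4d)$, and put $R=F\otimes R_0$. The dimension bounds follow.

Let $\mathbf V$ be the isometry that first applies $V_B$, then applies $U_N$ to $\mathcal H\otimes F$ and $V$ to $G\otimes R_0$. Define
$$\tilde N(\xi)=\mathrm{Tr}_{\mathcal EE}[\mathbf V\xi\mathbf V^*],$$
followed by dephasing of any classical outputs. Dephasing preserves (9), so we ignore it in Step 2.

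**Step 2: Privacy.** Let $\nu$ be the state of $\mathcal K\otimes G\otimes R_0$ after $U_N$ and before $V$, and put $\rho=\mathrm{Tr}_R\,\xi$. The marginal $\nu_{\mathcal K}$ equals $(1-\theta)N(\rho)$ plus $\theta$ times a state. Hence
$$(1-\eta/4)\,N(\rho)\preceq\nu_{\mathcal K}\preceq(1+\eta/4)\,N(\rho). \tag{10}$$

Write $\nu=\sum_{j,l}|j\rangle\langle l|\otimes\nu_{jl}$ in an eigenbasis of $\nu_{\mathcal K}$, with eigenvalues $p_j$. Positivity gives $\|\nu_{jl}\|_1\le\sqrt{p_jp_l}$. By (6), the $(j,l)$ block of
$$\Delta=d_S\tilde N(\xi)-\nu_{\mathcal K}\otimes I$$
has norm at most $\beta\sqrt{p_jp_l}$. For any vector $\phi=\sum_j|j\rangle\otimes\phi_j$, Cauchy–Schwarz then gives
$$|\langle\phi|\Delta|\phi\rangle|\le\beta\Bigl(\sum_j\sqrt{p_j}\,\|\phi_j\|\Bigr)^2\le\frac\eta4\,\langle\phi|\nu_{\mathcal K}\otimes I|\phi\rangle .$$
Together with (10), this proves (9), since $e^{-\eta}\le(1-\eta/4)^2$ and $(1+\eta/4)^2\le e^\eta$.

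**Step 3: Rigidity.** Let $\Psi(Y)=\mathrm{Tr}_S[\mathbf VY\mathbf V^*]$. By (7), for $Y\in\mathsf L(\mathcal H\otimes F)$,
$$\Psi(Y\otimes\tau_{R_0})=U_N\,(\mathrm{id}\otimes B)(Y)\,U_N^*\otimes\tau_E .$$
Since $B$ is invertible, the range of $\Psi$ contains $\mathsf L(\mathcal K\otimes\mathcal E)\otimes I_E$.

Let $T$ have the same marginals as $\tilde N$. Its marginal on $S$ and Fact A.1 give
$$T(\xi)=(\mathrm{id}_S\otimes\Lambda)(\mathbf V\xi\mathbf V^*)$$
for some channel $\Lambda:\mathcal K\otimes\mathcal E\otimes E\to\mathcal K$.

Let $u$ be a unitary on $\mathcal K_i$, diagonal if that output is classical. Let $\hat u$ be its extension by the identity to $\mathcal K\otimes\mathcal E\otimes E$. Choose $Y$ with $\Psi(Y)=\hat u^*$. The $i$th marginals of $T$ and $\tilde N$ agree on $Y$ by linearity, so
$$\mathrm{Tr}[\Lambda^*(u)\,\hat u^*]=\mathrm{Tr}[\hat u\hat u^*].$$
Since $\Lambda^*(u)$ is a contraction, expanding $\|\Lambda^*(u)-\hat u\|_2^2$ shows that $\Lambda^*(u)=\hat u$.

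Fact A.2 now gives $\Lambda^*(u_1\otimes\cdots\otimes u_m)=\hat u_1\cdots\hat u_m$. These products span all observables of the $m$ outputs. Thus $T=\tilde N$. ∎

**Corollary 7.3.** *If $N$ in Theorem 7.2 is $(\varepsilon,\delta)$-QLDP, then every joint implementation of the marginals of $\tilde N$ is $(\varepsilon+2\eta,\,e^\eta\delta)$-QLDP on $\mathcal H\otimes R$. The seal output alone is $(2\eta,0)$-QLDP.*

*Proof.* The only implementation is $\tilde N$. Apply (9) to each of the two inputs. ∎

### 7.3 The Size of the Seal

**Proposition 7.4.** *Let $N$ have $m\ge2$ classical one-bit outputs, with $N_y\succ0$ for all $y$, and let $0<\eta\le1/10$. Let $\tilde N$ have these $m$ outputs and a quantum output $S$, with an auxiliary input of any dimension. If every joint implementation of its marginals satisfies (9), then*
$$d_S\ge\frac{c\;2^{m/2}}{\eta^2\sqrt{m+1}} .$$

*Proof.* Put $h=\dim(\mathcal H\otimes R)$. Choose an extreme point $T$ of the compact convex set of joint implementations. Its Choi operator has blocks $J_y$ on $\mathcal H\otimes R\otimes S$, of ranks $r_y$.

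**Step 1: Some block has low rank.** Hermitian perturbations $(\Delta_y)$ supported within these blocks form a real space of dimension $\sum_yr_y^2$. Such a perturbation preserves all marginals if
$$\sum_y\Delta_y=0\qquad\text{and}\qquad\sum_{y:\,y_i=1}\mathrm{Tr}_S\,\Delta_y=0\quad\text{for each }i.$$
These are $h^2(d_S^2+m)$ real equations. By extremality they have no nonzero solution, so $\sum_yr_y^2\le(m+1)h^2d_S^2$. Hence some $y$ has
$$u:=\frac{r_y}{hd_S}\le\sqrt{\frac{m+1}{2^m}}\le\frac{\sqrt3}2 .$$

**Step 2: Privacy bounds the rank below.** Put $M=(N_y\otimes I_R)^T$ and $J=d_S\,M^{-1/2}J_yM^{-1/2}$. By (9), the expectation of $J$ in every unit product vector of $(\mathcal H\otimes R)\otimes S$ lies in $[e^{-\eta},e^\eta]$.

View $J-I$ as a $d_S\times d_S$ matrix of $h\times h$ blocks. Each block has numerical radius at most $2\eta$, and hence norm at most $4\eta$. Therefore $\|J-I\|_2\le4\eta\,d_S\sqrt h$. If $\Pi$ is the support projector of $J$, then
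$$e^{-\eta}hd_S\le\mathrm{Tr}\,J=r_y+\mathrm{Tr}[\Pi(J-I)]\le r_y+4\eta\,d_S\sqrt{hr_y}.$$
Dividing by $hd_S$ gives $4\eta\sqrt{ud_S}\ge e^{-\eta}-u>0.03$. Thus $d_S\ge c/(u\eta^2)$. ∎

For $m$ output bits, Theorem 7.2 uses $14m+2\log_2(1/\eta)+O(1)$ seal qubits. Proposition 7.4 shows that $m/2+2\log_2(1/\eta)-O(\log m)$ are necessary.

## 8 Conclusion

Correlated implementations break composition for both classical and quantum mechanisms. With classical inputs, no choice of marginals prevents this. With an auxiliary quantum input, the marginals can force a sealed version of any chosen joint channel, so the independence needed by composition theorems follows from the specification of each output.

Three questions remain open. Our error bound covers classical outputs and data neighbors, and we do not know whether the local model admits tolerance that is inverse-polynomial in $m$. The hiding isometry is random, and an efficient construction would be useful. Finally, the checksum seal adds $O(\log m)$ bits to each output, and a constant number might suffice.

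## Appendix A: Standard Results

**Fact A.1 (Uniqueness of dilations; see [Wat18]).** Let $\mathbf V:\mathcal H\to S\otimes E$ be an isometry. Let $T:\mathcal H\to S\otimes\mathcal K$ be a channel with $\mathrm{Tr}_{\mathcal K}T(\rho)=\mathrm{Tr}_E[\mathbf V\rho\mathbf V^*]$ for all $\rho$. Then $T(\rho)=(\mathrm{id}_S\otimes\Lambda)(\mathbf V\rho\mathbf V^*)$ for some channel $\Lambda:E\to\mathcal K$.

**Fact A.2 (Multiplicative domain [Cho74]).** If $\Phi$ is unital and completely positive, and both $u$ and $\Phi(u)$ are unitary, then $\Phi(ub)=\Phi(u)\Phi(b)$ for all $b$.

**Fact A.3 (Concentration on the unitary group [MM13]).** If $f:\mathrm U(n)\to\mathbb R$ is $\ell$-Lipschitz in Hilbert–Schmidt norm and $U$ is Haar distributed, then
$$\Pr[f(U)\ge\mathbb Ef+t]\le e^{-cnt^2/\ell^2}$$
for all $t>0$, where $c>0$ is an absolute constant.

**Fact A.4 (Matrix Rademacher series [Tro15, Theorem 4.1.1]).** For Hermitian $r\times r$ matrices $H_y$ and independent uniform signs $\sigma_y$,
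$$\mathbb E\Bigl\|\sum_y\sigma_yH_y\Bigr\|\le\sqrt{2\ln(2r)\,\Bigl\|\sum_yH_y^2\Bigr\|}.$$
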